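\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bulk Universality for Ensembles of Random Normal Matrices without Unitary Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random $N\times N$ normal matrices with weight
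\[
e^{-N\Tr V(M)+2N\re\Tr A^{*}M},
\]
where the source $A$ is an arbitrary complex matrix, possibly random. In any region where $V$ is $C^2$, and along any subsequence for which the empirical spectral measure converges in law, the eigenvalues seen from a randomly placed centre converge to the Ginibre process whose intensity is the limiting density at that centre. No smallness or structure is required of $A$. The result covers matrices with independent entries having a Gaussian component of fixed relative size, conditioned to be normal.
\end{abstract}

\section{Introduction and statement of the main result}

The eigenvalues of a large complex Gaussian matrix, viewed on the scale of their spacing, form the point process found by Ginibre \cite{Gin}. At intensity $\rho\ge0$ it is the determinantal process with kernel
\begin{equation}
\mathbb{K}_\rho(z,w)=\rho\,\exp\Big(\pi\rho\big(z\bar w-\tfrac12|z|^2-\tfrac12|w|^2\big)\Big).\label{K}
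\end{equation}
The same process governs random normal matrices with a weight $e^{-N\Tr V(M)}$, a model going back to \cite{CY,Oas,CZ}. Veneziani, Pereira and Marchetti \cite{VPM} obtained it, with error bounds, for the potentials $V_\alpha(z)=|z|^\alpha$. General smooth potentials were treated by Berman \cite{Ber} and by Ameur, Hedenmalm and Makarov \cite{AHM}, and the edge of the spectrum in \cite{HW,CW}. All these results depend on the unitary invariance of the weight, which makes the eigenvalues determinantal for every $N$.

For Hermitian matrices, universality extends to weights that single out a basis. Early results of this kind, by Br\'ezin and Hikami \cite{BH} and Johansson \cite{Joh}, concern an external source, or independent entries with a Gaussian component. They rest on the Harish-Chandra--Itzykson--Zuber (HCIZ) formula. For unconstrained complex matrices with independent entries, see \cite{TV,MO}.

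Neither approach carries over to normal matrices. As is stressed in \cite{VPM}, the constraint $[M,M^*]=0$ couples the entries even when the weight is a product. Moreover, the integral over eigenvectors contains both the eigenvalues and their conjugates, so the HCIZ formula does not apply. Unitary integrals of this general type were controlled at small coupling by Figalli and Guionnet \cite{FG}, for Hermitian several-matrix models. We know of no earlier bulk universality theorem for non-invariant normal ensembles. This paper proves one, at arbitrary coupling.

Let $dM$ be the surface measure on the variety of normal $N\times N$ matrices, and write $\lambda_1,\dots,\lambda_N$ for the eigenvalues of $M$. We consider probability measures of the form
\begin{equation}
\exp\Big(-N\sum_{k=1}^NV(\lambda_k)\Big)\left(\int e^{2N\re\Tr A^*M}\,d\nu_N(A)\right)dM,\label{P}
\end{equation}
where $\nu_N$ is a positive Borel measure on the space of all complex $N\times N$ matrices. Let $R^N_n$ be the $n$-point function of the eigenvalues, and put
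\[
\mu_N=\frac1N\sum_k\delta_{\lambda_k},\qquad \xi_{N,r}=\sum_k\delta_{\sqrt N(\lambda_k-r)} .
\]
Measures on $\C$ carry the vague topology. Every subsequence of $(\mu_N)$ then has a further subsequence that converges in law to a random measure of mass at most one.

\begin{theorem}\label{main}
Let $V:\C\to(-\infty,\infty]$ be a Borel function which is finite and $C^2$ on an open set $\Omega$, and let the $\nu_N$ be any positive measures for which (\ref{P}) has mass one. Let $N\to\infty$ along a subsequence on which $\mu_N$ converges in law to a random measure $\mu$.

(a) Almost surely, the restriction of $\mu$ to $\Omega$ has a density $\rho\le\max(\Delta V,0)/4\pi$.

(b) Let $r$ be uniformly distributed in a closed disc $Q\subset\Omega$, independently of $M$. Then $(\mu_N,r,\xi_{N,r})$ converges in law to $(\mu,r,\xi)$ where, given $(\mu,r)$, $\xi$ is the Ginibre process of intensity $\rho(r)$. Moreover, for all $n\ge1$ and $F\in C_c(\C^n)$,
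\begin{multline}
\lim_{N\to\infty}\int_Q\int_{\C^n}F(x)\,\frac1{N^n}R^N_n\Big(r+\frac{x_1}{\sqrt N},\dots,r+\frac{x_n}{\sqrt N}\Big)\,d^{2n}x\,d^2r\\
=\E\int_Q\int_{\C^n}F(x)\det\big(\mathbb{K}_{\rho(r)}(x_i,x_j)\big)_{i,j=1}^n\,d^{2n}x\,d^2r .\label{R}
\end{multline}
\end{theorem}

\begin{remark}
If $\nu_N$ is concentrated at $0$ and $V=V_\alpha$, then (\ref{R}) is an averaged form of the scaling limit in \cite{VPM}. For $\alpha>1$ one may now add any sequence of sources. Since nothing is assumed about them, $\mu$ may be random, may lose mass and may depend on the subsequence.
\end{remark}

\begin{remark}
The centre $r$ is averaged. We prove no statement at a fixed centre, no rate of convergence and nothing about the edge.
\end{remark}

If a random matrix has a continuous density $p$, we say that the probability measure proportional to $p(M)\,dM$ is its law \emph{conditioned to be normal}. To state a consequence that involves neither subsequences nor unfolding, we use the complex spacing ratios of \cite{SRP},
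\[
\zeta_k=\frac{\lambda_k'-\lambda_k}{\lambda_k''-\lambda_k},
\]
where $\lambda_k'$ and $\lambda_k''$ are the nearest and second nearest eigenvalues to $\lambda_k$. Let $\sigma$ be the law of this ratio at a typical point of the Ginibre process. By scaling, $\sigma$ is the same for all $\rho>0$.

\begin{corollary}\label{cor}
Fix $t>0$ and $C_0<\infty$. Let $G_N$ have independent standard complex Gaussian entries divided by $\sqrt N$. Let $Y_N$ be any random matrix, independent of $G_N$, with $\Tr Y_N^*Y_N\le C_0N$ almost surely. If $M$ has the law of $Y_N+\sqrt t\,G_N$ conditioned to be normal, then Theorem \ref{main} applies with $\Omega=\C$, every limit $\mu$ has mass one, and along the full sequence
\[
\frac1N\sum_k\delta_{\zeta_k}\longrightarrow\sigma\qquad\text{weakly, in probability.}
\]
\end{corollary}

For example, $\sqrt N\,Y_N$ may have independent, uniformly bounded entries with arbitrary laws, such as random signs. This is a counterpart of Johansson's theorem for normal matrices. We do not remove the Gaussian component.

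The idea of the proof is the following. After the eigenvectors are integrated out, the source exerts a mean force $g_k$ on each eigenvalue. A sum rule shows that this force is a monotone function of position. The main step, Proposition \ref{key}, shows that it increases between neighbouring eigenvalues at least as fast as it does over small macroscopic distances. That step spreads an infinitesimal rotation over many dyadic scales, in the spirit of the Mermin--Wagner argument \cite{MW}. A function whose slope is nowhere below its average slope is affine, and so the source acts locally as a quadratic potential.

We then condition on the eigenvalues outside a window, as is done for Hermitian matrices in \cite{ERSY}, and conclude by a comparison of Bergman kernels as in \cite{Ber}. The a priori bounds use isotropic averaging \cite{Tho} and the Ward identity \cite{AHM2}.

Sections \ref{S2} and \ref{S3} contain the estimates, and Theorem \ref{main} is proved in Section \ref{S4}. Appendix \ref{AA} proves a lemma on monotone maps and Appendix \ref{AB} proves Corollary \ref{cor}.

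\section{Normal ensembles with a source}\label{S2}

We identify $x\in\C$ with $(x^1,x^2)\in\mathbb R^2$. We write $x\cdot y=\re\bar xy$, and $T[x]=x\cdot Tx$ for a real $2\times2$ matrix $T$. Open discs are denoted by $D(x,R)$, and $D_R=D(0,R)$.

\begin{definition}
The ensemble with source is the law of the pair $(A,M)$ obtained from (\ref{P}) by leaving $A$ unintegrated. Writing $M=U\operatorname{diag}(\lambda_k)U^*$, its microscopic variables are
\[
z_k=\sqrt N\lambda_k,\qquad B=\sqrt N\,U^*AU,\qquad a_k=B_{kk},\qquad v(x)=NV(x/\sqrt N).
\]
\end{definition}

Let $\mathcal V(z)=\prod_{k<l}(z_k-z_l)$. The measure $dM$ is the image of a constant times $|\mathcal V(\lambda)|^2d^{2N}\lambda\,dU$, where $dU$ is Haar measure \cite{CZ,EF}. Given $A$, the pair $(z,U)$ therefore has density
\begin{equation}
p(z,U)\propto|\mathcal V(z)|^2e^{-\varphi},\qquad \varphi=\sum_k\big(v(z_k)-2z_k\cdot a_k\big).\label{p}
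\end{equation}
We write $\E_z$ and $\Cov_z$ for expectation and covariance in $U$, given $A$ and $z$. Put
\[
g_k=\E_za_k,\qquad \phi(z)=\log\int e^{2\sum_kz_k\cdot a_k}\,dU .
\]
The function $\phi$ is convex and symmetric, and
\begin{equation}
\nabla_k\phi=2g_k,\qquad\nabla_k\nabla_l\phi=4\Cov_z(a_k,a_l).\label{phi}
\end{equation}
For $\psi\in C^\infty_c(\sqrt N\Omega)$, define
\[
W_\psi=\sum_k\Big(\partial\psi(z_k)+\psi(z_k)\big(\bar a_k-\partial v(z_k)\big)\Big)+\sum_{k<l}\frac{\psi(z_k)-\psi(z_l)}{z_k-z_l}.
\]

\begin{lemma}\label{apriori}
Let $\mathcal K\subset\Omega$ be compact and $m\geq1$, and let $n(S)$ be the number of $z_k$ in $S$. For large $N$, with $C$ depending only on $V$, $\mathcal K$ and $m$:

(i) $\E\,n(D(x,1))^m\le C$ for $x\in\sqrt N\mathcal K$;

(ii) $\E\big[\mathbf 1_{\{\lambda_k\in\mathcal K\}}|a_k-g_k|^3\big]\le C$ for each $k$;

(iii) $\E|W_\psi|^2\le C\,\E\sum_k(|\psi|^2+|\nabla\psi|^2)(z_k)$ if $\psi$ is supported in $\sqrt N\mathcal K$.
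\end{lemma}

\begin{proof}
We may fix $A$. The second derivatives of $v$ are bounded within distance $c\sqrt N$ of $\sqrt N\mathcal K$, for some $c>0$.

(i) Suppose that $z_1,\dots,z_m\in D(x,1)$. Replace each of them by $z_k+4e^{i\theta_k}$ and average $\log p$ over independent uniform angles. The mean of $\log|y+4e^{i\theta}|$ is $\log\max(4,|y|)$. Hence each pair of moved points gains at least $2\log2$, no other pair loses, and $\varphi$ grows by at most $Cm$. By Jensen's inequality and integration, the $m$-th factorial moment of $n(D(x,1))$ is at most
\[
e^{Cm}2^{-m(m-1)}\,\E\,n(D(x,5))^m .
\]
Cover $D(x,5)$ by $121$ unit discs, and note that $n^m\le(2m)^m+2^mn(n-1)\cdots(n-m+1)$. If $m$ is large, as we may assume, then $\mathcal M(x)=\E\,n(D(x,1))^m$ satisfies
\[
\mathcal M(x)\le(2m)^m+\tfrac12\sup_{|y-x|\le8}\mathcal M(y).
\]
Iterate this $\lceil m\log_2N\rceil$ times and use $\mathcal M\le N^m$.

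(ii) Let $\ell(\theta)$ be the change in $\log p$ when $z_k$ is replaced by $z_k+e^{i\theta}$, and let $\langle\cdot\rangle$ be the mean over $\theta$. We have $\E e^{\ell(\theta)}\le1$, and $\langle\ell\rangle\ge-C$ when $\lambda_k\in\mathcal K$. On that event $\langle|\ell|\rangle\le C+2\langle\ell^+\rangle$, which is bounded in $L^3$. Now $\ell(\theta)$ is $2e^{i\theta}\cdot a_k$ plus a function of $(z,\theta)$. Thus $\langle e^{i\theta}\ell\rangle$ is $a_k$ plus a function of $z$, and subtracting its conditional mean gives (ii).

(iii) Let $\delta_k=e^\varphi\partial_{z_k}e^{-\varphi}$, so that $\mathcal VW_\psi=\sum_k\delta_k(\psi(z_k)\mathcal V)$. Fix $U$. The $k$-th term is holomorphic in $z_l$ for $l\ne k$, and $-\delta_l$ is the adjoint of $\bar\partial_{z_l}$ in $L^2(e^{-\varphi})$. The terms are therefore orthogonal. Their norms follow from $[\delta_k,\bar\partial_{z_k}]=\frac14\Delta v(z_k)$, and we find
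\[
\E|W_\psi|^2=\E\sum_k\big(|\bar\partial\psi|^2+\tfrac14\Delta v\,|\psi|^2\big)(z_k).
\]
\end{proof}

\section{The unitary integral and various estimates}\label{S3}

In this section $A$ and the distinct points $z_k$ are fixed, and $\|\cdot\|_s$ is the $L^s$ norm for $\E_z$. Write $B=B^{(1)}+iB^{(2)}$ with $B^{(\alpha)}$ Hermitian. For $y\in\C$ let $B^y=y^1B^{(1)}+y^2B^{(2)}$, and let $Z^\alpha=\operatorname{diag}(z_k^\alpha)$. The law of $U$ is proportional to $e^HdU$, where
\[
H=2\sum_{\alpha=1,2}\Tr Z^\alpha B^{(\alpha)} .
\]
Let $\mathcal D_{kl}$ be the complexified left-invariant vector field on $U(N)$ given by the matrix unit $E_{kl}$. It acts on the entries of any $X=B^y$ by
\begin{equation}
\mathcal D_{kl}X_{pq}=X_{pk}\delta_{lq}-\delta_{pk}X_{lq},\qquad\text{whence}\qquad \mathcal D_{kl}H=2B^{z_l-z_k}_{lk}.\label{D}
\end{equation}
By invariance of Haar measure, every polynomial $F$ in these entries satisfies
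\begin{equation}
\E_z\big[\mathcal D_{kl}F+2F\,B^{z_l-z_k}_{lk}\big]=0.\label{ibp}
\end{equation}
The choice $F=B^{z_l-z_k}_{kl}$ gives the sum rule
\begin{equation}
(g_l-g_k)\cdot(z_l-z_k)=2\,\E_z\big|B^{z_l-z_k}_{kl}\big|^2\ge0 .\label{sum}
\end{equation}

Fix $x_0,c_0\in\C$. Let $I(R)=\{k:|z_k-x_0|\le R\}$, and let $\beta(R)$ be the larger of the operator norms of the two matrices $B^{(\alpha)}-c_0^\alpha$ restricted to the rows and columns in $I(R)$. We first bound this whole block by four diagonal entries.

\begin{lemma}\label{norm}
Suppose that for each $\tau\in\{\pm1,\pm i\}$ there is an index $p(\tau)$ such that $|z_{p(\tau)}-x_0-20R\tau|\le R$. Then, with an absolute constant $C$,
\[
\|\beta(R)\|_3\le C\Big(\frac{|I(R)|}R+\max_\tau\|a_{p(\tau)}-c_0\|_3\Big).
\]
\end{lemma}

\begin{proof}
Translating all the $z_k$, or adding a scalar to $B$, does not change the law of $U$. So let $x_0=c_0=0$. Let $w$ be a unit vector supported in $I(R)$, let $p=p(\tau)$, and let $\mathbf e_p$ be the $p$-th basis vector. The matrices $O_\pm=1-(w\pm\mathbf e_p)(w\pm\mathbf e_p)^*$ are unitary, so $\E_ze^{H(UO_\pm)-H(U)}=1$. By the Cauchy--Schwarz inequality, the average $G_{w,\tau}$ of these two exponents satisfies $\E_ze^{G_{w,\tau}}\le1$.

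The terms odd in $w$ cancel in this average, leaving
\begin{align*}
\tfrac12G_{w,\tau}&=\sum_\alpha\Big((z_p^\alpha+w^*Z^\alpha w)\,w^*B^{(\alpha)}w-2\re w^*Z^\alpha B^{(\alpha)}w+(w^*Z^\alpha w-z_p^\alpha)\,a_p^\alpha\Big)\\
&\ge20R\,w^*B^\tau w-8R\,\beta(R)-22R\,|a_p| .
\end{align*}
Let $w$ run over a $\frac14$-net of the unit sphere with at most $81^{|I(R)|}$ elements. Then $\max_{w,\tau}w^*B^\tau w\ge\beta(R)/2$. Hence $G=\max_{w,\tau}G_{w,\tau}$ satisfies
\[
\beta(R)\le\frac{G}{4R}+11\max_\tau|a_{p(\tau)}|,\qquad \E_ze^G\le4\cdot81^{|I(R)|},
\]
and the lemma follows.
\end{proof}

The next proposition bounds the mean square of a single entry from below by the mean square of distant entries in the same row.

\begin{proposition}\label{key}
Let $R_1<\dots<R_m$, and suppose that the indices $1$ and $2$ belong to $I(R_1)$. Let $J_j\subset I(R_j)\setminus\{1,2\}$ be disjoint sets such that
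\[
\|\beta(R_j)\|_3\le\kappa R_j,\qquad|J_j|\ge\vartheta R_j^2\qquad(1\le j\le m),
\]
with $\vartheta>0$. For $X=B^\tau$, $|\tau|=1$, put $s_j=|J_j|^{-1}\sum_{l\in J_j}\E_z|X_{1l}|^2$. Then, with an absolute constant $C$,
\begin{equation}
\E_z|X_{12}|^2\ge2\min_js_j-\max_js_j-\frac{C\kappa^3}{\vartheta^2\sqrt m}.\label{keyeq}
\end{equation}
\end{proposition}

\begin{proof}
Let $y_j$ be the vector with entries $(y_j)_l=X_{l1}/|J_j|$ for $l\in J_j$, and zero otherwise. Define
\[
\mathcal D_j=\sum_l(y_j)_l\,\mathcal D_{l2},\qquad S_j=X_{21}+2\sum_lB^{z_l-z_2}_{2l}\,(y_j)_l .
\]
Apply (\ref{ibp}) for the field $\mathcal D_{l2}$ to $X_{l1}F$. Since $\mathcal D_{l2}X_{l1}=-X_{21}$, averaging over $l\in J_j$ gives
\begin{equation}
\E_z[\mathcal D_jF]=\E_z[F\,S_j].\label{score}
\end{equation}
By (\ref{D}), for $p\notin\{1,2\}$,
\[
\mathcal D_jX_{12}=\frac1{|J_j|}\sum_{l\in J_j}|X_{1l}|^2,\qquad\mathcal D_jX_{1p}=0,\qquad\mathcal D_jB^{(\alpha)}_{p2}=\big((B^{(\alpha)}-a_2^\alpha)y_j\big)_p .
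\]
We use (\ref{score}) with $F=X_{12}$ and with
\[
F=\overline{S_i}=X_{12}+\frac2{|J_i|}\sum_{p\in J_i}X_{1p}B^{z_p-z_2}_{p2}.
\]
Writing $t_i^\alpha=(Z^\alpha-z_2^\alpha)y_i$, we obtain
\begin{equation}
\E_z[X_{12}S_j]=s_j,\qquad\E_z[\overline{S_i}S_j]=s_j+2\sum_\alpha\E_z\big[(t_i^\alpha)^*(B^{(\alpha)}-a_2^\alpha)y_j\big].\label{cov}
\end{equation}

The matrix $\E_z[\overline{S_i}S_j]$ is Hermitian, so the second formula is needed only for $i\le j$. In that case both $t_i^\alpha$ and $y_j$ are supported in $I(R_j)$. The vectors $t_1^\alpha,\dots,t^\alpha_m$ have disjoint supports, and are thus orthogonal. Summing first over $i\le j$ gives
\[
\E_z\Big|\sum_jS_j\Big|^2\le m^2\max_js_j+C\sum_{j,\alpha}\E_z\Big[\Big(\sum_i|t_i^\alpha|^2\Big)^{1/2}\beta(R_j)\,|y_j|\Big].
\]
Now $|y_j|\le2\beta(R_j)/(\vartheta R_j^2)$ and $|t_i^\alpha|\le2R_i|y_i|$. Hence the square root has $L^3$ norm at most $4\sqrt m\,\kappa/\vartheta$, and $\beta(R_j)|y_j|$ has $L^{3/2}$ norm at most $2\kappa^2/\vartheta$. By H\"older's inequality, $S=m^{-1}\sum_jS_j$ satisfies
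\[
\E_z|S|^2\le\max_js_j+C\kappa^3\vartheta^{-2}m^{-1/2}.
\]
Expanding $\E_z|X_{21}-S|^2\ge0$ and using the first formula in (\ref{cov}) gives (\ref{keyeq}).
\end{proof}

The last estimate is deterministic. It is proved in Appendix \ref{AA}.

\begin{lemma}\label{mono}
Let finitely many pairs $(x_k,\eta_k)\in\C^2$ satisfy $|\eta_k|\le h$ and $(\eta_k-\eta_l)\cdot(x_k-x_l)\ge0$. Then, for $0<L\le R$ and an absolute constant $C$,
\[
\int_{D_R}\diam\{\eta_k:|x_k-x|<L\}\,d^2x\le CLRh .
\]
\end{lemma}

\section{Proof of Theorem \ref{main}}\label{S4}

By Skorokhod's theorem, we may realize the ensembles of the subsequence on one probability space so that $\mu_N\to\mu$ almost surely. Part \textbf{I} shows that $g_k$ is an affine function of $z_k$ on the microscopic scale. Part \textbf{II} deduces the local law.

\medskip\noindent\textbf{I. The mean force is locally affine.}
The functions $\rho_N(r)=\pi^{-1}n(D(\sqrt Nr,1))$ converge vaguely to $\mu$. By Lemma \ref{apriori}(i) and Fatou's lemma, $\liminf\int_{\mathcal K}\rho_N^3<\infty$ almost surely, for each compact $\mathcal K\subset\Omega$. So $\mu$ has a density $\rho\in L^3_{\rm loc}(\Omega)$ on $\Omega$. Define
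\[
\gamma(r)=\tfrac12\nabla V(r)-\int\frac{d\mu(w)}{\bar r-\bar w},\qquad r\in\Omega .
\]
By the Calder\'on--Zygmund inequality, $\gamma\in W^{1,3}_{\rm loc}(\Omega)$. It is therefore continuous, and differentiable almost everywhere. It is locally a gradient, so its derivative $T(r)$ is symmetric, and
\begin{equation}
\operatorname{tr}T=\tfrac12\Delta V-2\pi\rho\qquad\text{a.e. in }\Omega.\label{trace}
\end{equation}

Put $\hat g_k=g_k/\sqrt N$. For real $\chi\in C_c^\infty(\Omega)$, take $\psi(x)=\chi(x/\sqrt N)$. By Lemma \ref{apriori}(iii) and the Borel--Cantelli lemma, $N^{-3/2}\E_zW_\psi\to0$ almost surely. The kernel $(\chi(x)-\chi(y))/(x-y)$ is bounded, vanishes at infinity and is continuous $\mu\otimes\mu$-almost everywhere. We may thus pass to the limit in the double sum in $W_\psi$, and obtain
\begin{equation}
\frac1N\sum_k\chi(\lambda_k)\hat g_k\longrightarrow\int\chi\gamma\,d\mu\qquad\text{a.s.}\label{balance}
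\end{equation}
For every rational disc with closure in $\Omega$, choose a smooth bump that is positive exactly on that disc. We use (\ref{balance}) only for these bumps and their products with the two coordinates.

By Lemma \ref{apriori}(ii) and Borel--Cantelli, $\sum_{\lambda_k\in\mathcal K}\|a_k-g_k\|_3^3\le N^{17/8}$ for large $N$, almost surely. Then
\begin{equation}
\|a_k-g_k\|_3\le N^{5/12}\quad\text{for all but at most $N^{7/8}$ indices with }\lambda_k\in\mathcal K.\label{anchor}
\end{equation}

For the rest of Part \textbf{I}, fix a realization with all these properties. Call $r_0\in\Omega$ \emph{regular} if $\rho(r_0)>0$, $\gamma$ is differentiable at $r_0$, and $r_0$ is a Lebesgue point of $\rho$ and $T$. Almost every point of $\{\rho>0\}$ is regular. At such a point we put
\[
x_0=\sqrt Nr_0,\qquad c_0=\sqrt N\gamma(r_0),\qquad T_0=T(r_0),
\]
and allow constants $C$ to depend on $\rho(r_0)$ and $T_0$.

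\begin{lemma}\label{lin}
If $r_0$ is regular, then as $s\to0$
\[
\limsup_{N\to\infty}\ \max_{|\lambda_k-r_0|\le s}\big|\hat g_k-\gamma(r_0)-T_0(\lambda_k-r_0)\big|=o(s).
\]
\end{lemma}

\begin{proof}
Fix $0<\eps<\frac12$. For small $s$, every disc of radius $\eps s/10$ in $D(r_0,2s)$ has positive $\mu$-measure, and $|\gamma(w)-\gamma(r_0)-T_0(w-r_0)|\le\eps s$ on $D(r_0,2s)$. Take a subsequence, and indices $k=k(N)$, that realize the $\limsup$ and satisfy $\lambda_k\to x$. Put $d=\hat g_k-\gamma(r_0)-T_0(x-r_0)$.

For $\tau\in\{\pm1,\pm i\}$, choose a bump $\chi$ supported in $D(x+\eps s\tau,\eps s/10)$ with $\int\chi\,d\mu>0$. Multiply the inequality (\ref{sum}) by $\chi(\lambda_l)/N^2$ and sum over $l$. By (\ref{balance}),
\[
\int\chi(w)\,(\hat g_k-\gamma(w))\cdot(x-w)\,d\mu(w)\ge-o(1)(1+|d|).
\]
On the support of $\chi$ we have $\hat g_k-\gamma(w)=d+O(\eps s)$. Hence
\[
d\cdot\tau\le|d|/10+C\eps s+o(1)(1+|d|).
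\]
One of the four directions has $d\cdot\tau\ge|d|/\sqrt2$, and so $\limsup|d|\le C\eps s$.
\end{proof}

Lemma \ref{lin} and (\ref{sum}), applied to eigenvalues near $r_0$ and near $r_0+s\tau$ for any unit $\tau$, give $T_0\ge0$. Together with (\ref{trace}), this proves (a). The next lemma applies to all pairs of eigenvalues near $r_0$, however close they are to each other.

\begin{lemma}\label{slope}
Let $r_0$ be regular and $\eps>0$. There is $s_0>0$ such that, for large $N$ and all $\lambda_k,\lambda_l\in D(r_0,s_0)$,
\[
(g_l-g_k)\cdot(z_l-z_k)\ge T_0[z_l-z_k]-\eps|z_l-z_k|^2 .
\]
\end{lemma}

\begin{proof}
We choose $\eta$ small, then $m$ large, then $s$ small, and finally $N$ large. The constants $C$ depend on none of these. Put $R_j=2^{j-m}s\sqrt N$ for $1\le j\le m$, and $s_0=\eta2^{-m}s$. Call the two indices $1$ and $2$, and let $\tau$ be the unit vector in the direction of $z_2-z_1$. Let
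\[
J_j=\big\{l:\ R_j/2<|z_l-x_0|\le R_j,\ \ |\arg((z_l-x_0)/\tau)|\le\eta\big\}.
\]
Each of these sectors contains a member of a finite family of sectors of opening $\eta$ which does not depend on $\tau$. Since $r_0$ is a Lebesgue point of $\rho$ and $\mu_N\to\mu$, we get, uniformly in $\tau$,
\[
|I(R_j)|\le CR_j^2,\qquad|J_j|\ge\eta R_j^2/C .
\]
For the same reason, each disc $D(x_0+20R_j\tau',R_j)$ with $\tau'\in\{\pm1,\pm i\}$ holds a positive fraction of the points. By (\ref{anchor}) and Lemma \ref{lin}, one of them has $\|a_p-c_0\|_3\le CR_j$. Lemma \ref{norm} then gives $\|\beta(R_j)\|_3\le CR_j$.

For $l\in J_j$, let $\tau_l$ be the direction of $z_l-z_1$, so that $|\tau_l-\tau|\le C\eta$. By (\ref{sum}) and Lemma \ref{lin},
\[
2\,\E_z|B^{\tau_l}_{1l}|^2=T_0[\tau]+O(\eta).
\]
The error made in replacing $\tau_l$ by $\tau$ is controlled by
\[
\frac1{|J_j|}\sum_{l\in J_j}\E_z|B^{\tau-\tau_l}_{1l}|^2\le\frac{C\eta^2\,\E_z\beta(R_j)^2}{|J_j|}\le C\eta .
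\]
Thus $2s_j=T_0[\tau]+O(\sqrt\eta)$ in Proposition \ref{key}, which yields
\[
2\,\E_z|B^\tau_{12}|^2\ge T_0[\tau]-C\sqrt\eta-C\eta^{-2}m^{-1/2}\ge T_0[\tau]-\eps .
\]
By (\ref{sum}), this is the assertion.
\end{proof}

\begin{proposition}\label{affine}
For $L>0$, let
\[
\omega_N(r)=\min\Big(1,\ \diam\big\{g_k-T(r)z_k:|z_k-\sqrt Nr|<L\big\}\Big).
\]
Then $\int_{Q\cap\{\rho>0\}}\omega_N\,d^2r\to0$.
\end{proposition}

\begin{proof}
Let $r_0$ be regular, $\eps>0$, $s$ small and $R=2s\sqrt N$. For $k\in I(R)$, put
\[
\eta_k=g_k-c_0-(T_0-\eps)(z_k-x_0).
\]
For large $N$, the pairs $(z_k-x_0,\eta_k)$ are monotone by Lemma \ref{slope}, and $|\eta_k|\le2\eps R$ by Lemma \ref{lin}. By Lemma \ref{mono}, the mean of $\omega_N$ over $D(r_0,s)$ is at most $CL\eps$ plus $2L$ times the mean of $\|T-T_0\|$. Consequently, for any weak-$*$ limit point $\omega$ of $(\omega_N)$, the mean of $\omega$ over $D(r_0,s)$ tends to zero with $s$. So $\omega=0$ almost everywhere on $\{\rho>0\}$.
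\end{proof}

\noindent\textbf{II. The conditional law in a window.}
From now on $r$ is uniform in $Q$ and independent of all the ensembles. We abbreviate $\xi_N=\xi_{N,r}$, $\rho=\rho(r)$ and $T=T(r)$. The last two are measurable functions of $(\mu,r)$ and do not depend on $N$. Averaging over $r$ gives
\begin{equation}
\E\,\xi_N(S)\le|S|/|Q|\label{int}
\end{equation}
for Borel sets $S$, so $(\xi_N)$ is tight.

\medskip\emph{Step 1: compactness.} Fix $L$, and let $x=(x_1,\dots,x_q)$ be the points of $\xi_N$ in $D_L$. Condition on $A$, on $r$, on the labels of these points and on all the other eigenvalues. For $q\ge1$, by (\ref{p}), $x$ has the density
\begin{equation}
|\mathcal V(x)|^2\exp\Big(f_N(x)+\sum_k\big(h_N(x_k)-v_N(x_k)\big)\Big)\qquad\text{on }D_L^q.\label{cond}
\end{equation}
Here $v_N$ is $v(\sqrt Nr+\cdot)$ minus its affine Taylor polynomial at $0$, so that $v_N(y)\to\frac12D^2V(r)[y]$ uniformly. Likewise $f_N$ is $\phi$, as a function of $x$, minus its affine Taylor polynomial at $x=0$. By symmetry of $\phi$, that polynomial depends only on $\sum x_k$. The function $h_N$ collects the affine terms, the interaction with the exterior points and the normalization. It is harmonic in $D_L$.

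We claim that $(q,f_N,h_N,x)$ is tight, the functions being given the topology of locally uniform convergence of all derivatives. By (\ref{int}), $q$ is tight, and (\ref{cond}) gives mass at least $\frac12$ to $D_{L-\delta}^q$ except with probability $O(L\delta)$. So it suffices to show that, for fixed $q$ and $\delta$, the pairs $(f,h)$ with this property form a relatively compact family.

The functions
\[
u=f+\sum_kh(x_k)+\log|\mathcal V|^2
\]
are subharmonic on $D_L^q$. They satisfy $\int e^u\le C$, so they are locally uniformly bounded above. Their suprema over $D_{L-\delta}^q$ are bounded below. Such a family is bounded in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. Hence $\Delta f$ is bounded in $L^1_{\rm loc}$, and so is $D^2f$, since $f$ is convex.

By Poincar\'e's inequality and convexity, $f$ is locally uniformly bounded modulo affine functions. The normalization $f(0)=0$, $\nabla f(0)=0$ bounds the affine part. Then the harmonic function $\sum h(x_k)$ is bounded in $L^1_{\rm loc}$, so $h$ is locally uniformly bounded. Finally, $e^f$ is the Laplace transform of a positive measure, so it extends holomorphically to $\C^{2q}$ with modulus at most its value at the real part of the argument. Montel's theorem proves the claim.

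Consider any limit in law $(\mu,r,\rho,T,\xi,q,f,h,x)$ of the corresponding variables at level $N$. Given $(\mu,r,q,f,h)$, the vector $x$ has the density
\begin{equation}
|\mathcal V(x)|^2\exp\Big(f(x)+\sum_k\big(h(x_k)-\tfrac12D^2V(r)[x_k]\big)\Big).\label{condlim}
\end{equation}
Indeed, the part of $\mu_N$ outside the window is among the data conditioned on in (\ref{cond}), and it tends to $\mu$. The identity expressing (\ref{cond}) then passes to the limit for bounded continuous test functions with compact support in $x$. By (\ref{int}), $\xi$ has no point on $\partial D_L$, and its points in $D_L$ are the $x_k$.

\medskip\emph{Step 2: $f$ is quadratic.} We work on the event $\{\rho>0\}$. By (\ref{phi}) and Proposition \ref{affine}, the vector $\nabla_kf(x)-2Tx_k$ is independent of $k$ at the random point $x$. The density (\ref{condlim}) is positive almost everywhere, so this holds for all $x\in D_L^q$. Differentiating, and using the symmetry of the Hessian, we see that $\nabla_k\nabla_lf-2T\delta_{kl}$ depends on neither $k$ nor $l$.

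This holds for every limit point. Hence, for every $L$, the matrices
\[
\Gamma_{kl}=4\Cov_z(a_k,a_l)-2T\delta_{kl},
\]
with $k$ and $l$ in the window, differ from one another by a quantity that tends to zero in probability.

To show that they tend to zero, we use a much larger window $D_{L'}$. Take a smooth $\psi$ supported in $D_{L'}$, equal to $1$ on $D_{L'/2}$, with $0\le\psi\le1$ and $|\nabla\psi|\le1$. With $\psi_k=\psi(z_k-\sqrt Nr)$,
\begin{equation}
\sum_{k,l}\psi_k\psi_l\Gamma_{kl}=4\Cov_z\Big(\sum_k\psi_ka_k,\sum_k\psi_ka_k\Big)-2T\sum_k\psi_k^2 .\label{avg}
\end{equation}
The sum $\sum\psi_k\bar a_k$ differs from $W_{\psi(\cdot-\sqrt Nr)}$ by a function of $z$ and $r$. By Lemma \ref{apriori}(iii) and (\ref{int}), the right side of (\ref{avg}) is therefore $O(L'^2)$ in probability, uniformly in $L'$ and in large $N$.

On the other hand, for large $N$,
\begin{equation}
\mathbb P\big(\xi_N(D_L)\ge1,\ \xi_N(D_{L'/2})\le L'^{3/2}\big)\le CL^2L'^{-1/2}.\label{few}
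\end{equation}
To see this, tile the plane by squares of side $L'/4$. If a square contains a centre $\sqrt Nr$ for which the event occurs, then at most $L'^{3/2}$ of the $z_k$ lie within distance $L$ of the square. Such centres therefore cover an area of at most $\pi L^2L'^{3/2}$ in it.

Outside the event in (\ref{few}), either $D_L$ holds no point or $(\sum\psi_k)^2\ge L'^3$. The matrices in (\ref{avg}) are asymptotically equal. Hence those belonging to $D_L$ are $O(1/L')+o(1)$ in probability, off that event. Letting $N\to\infty$ and then $L'\to\infty$ shows that they tend to zero. In (\ref{condlim}) we thus have $\nabla_k\nabla_lf=2T\delta_{kl}$, that is, $f(x)=\sum_kT[x_k]$.

By (\ref{trace}), the quadratic form $\frac12D^2V(r)[y]-T[y]$ has Laplacian $4\pi\rho$. So on $\{\rho>0\}$ the density (\ref{condlim}) equals
\begin{equation}
|\mathcal V(x)|^2\prod_k\big|e^{\Phi(x_k)}\big|^2e^{-\pi\rho|x_k|^2},\label{poly}
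\end{equation}
with $\Phi$ holomorphic in $D_L$.

\medskip\emph{Step 3: the kernel.} For $\chi$ continuous with compact support in the interior of $Q$, and $F\in C_c(\C)$,
\[
\int\chi(r)\,\xi_{N,r}(F)\,d^2r=\iint F(y)\,\chi\Big(\lambda-\frac y{\sqrt N}\Big)\,d\mu_N(\lambda)\,d^2y\longrightarrow\int F\,d^2y\int\chi\,d\mu .
\]
By Lemma \ref{apriori}(i), all moments of the number of points of $\xi_N$ in a bounded set are bounded. Multiply the last display by a bounded continuous function of $\mu$ and take expectations. It follows that, given $(\mu,r)$, the process $\xi$ has constant intensity $\rho$. In particular, $\xi$ is empty when $\rho=0$.

When $\rho>0$, (\ref{poly}) is a determinantal process. Its kernel $K$ is that of the orthogonal projection of $L^2(D_L)$ onto the functions $P(y)e^{\Phi(y)-\pi\rho|y|^2/2}$, with $P$ a polynomial of degree less than $q$. These lie in the space of all square integrable holomorphic multiples of $e^{-\pi\rho|y|^2/2}$, whose kernel is
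\[
K^L(y,w)=e^{-\pi\rho(|y|^2+|w|^2)/2}\sum_{j\ge0}\frac{(y\bar w)^j}{\int_{D_L}|u|^{2j}e^{-\pi\rho|u|^2}d^2u}.
\]
Therefore $K^L-K$ is a positive semidefinite kernel. As $L\to\infty$, $K^L\to\mathbb K_\rho$ locally uniformly. Also
\[
\E[K(y,y)\mid\mu,r]=\rho=\mathbb K_\rho(y,y)\qquad\text{for a.e. }y\in D_L .
\]
Thus, given $(\mu,r)$, the diagonal of $K^L-K$ tends to zero in mean, in $L^1_{\rm loc}$. The same holds off the diagonal, because
\[
|(K^L-K)(y,w)|^2\le(K^L-K)(y,y)\,(K^L-K)(w,w).
\]

The kernels are locally bounded, uniformly in large $L$, and the law of $(\mu,r,\xi)$ does not depend on $L$. Hence the conditional $n$-point function of $\xi$ is $\det(\mathbb K_\rho(x_i,x_j))$. These functions are bounded by $\rho^n$, so they determine the process. This identifies every limit point of $(\mu_N,r,\xi_N)$. Formula (\ref{R}) follows from the moment bounds of Lemma \ref{apriori}(i), and (b) is proved.\hfill$\Box$

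\appendix

\section{Proof of Lemma \ref{mono}}\label{AA}

The Debrunner--Flor theorem \cite{DF} states that a monotone set with values in a compact convex set can be enlarged, keeping these two properties, by a pair with any prescribed first coordinate. By Zorn's lemma there is a monotone map $\eta:\C\to\overline{D_h}$ with $(\eta(y)-\eta_k)\cdot(y-x_k)\ge0$ for all $y$ and $k$. Monotone maps are continuous almost everywhere, and hence measurable.

We first bound the variation of $\eta$, following Alberti and Ambrosio \cite{AA}. Let $\tilde\eta$ be a mollification of $\eta$, which is again monotone. Write its derivative as $P+bJ$, with $P$ symmetric and positive semidefinite and $J$ the rotation by $\pi/2$. For $t>0$,
\[
\det(1+tD\tilde\eta)\ge1+t\operatorname{tr}P+t^2b^2\ge t\|D\tilde\eta\| .
\]
The map $x\mapsto x+t\tilde\eta(x)$ is injective, so $t\int_{D_{5R}}\|D\tilde\eta\|\le\pi(5R+th)^2$. Take $t=R/h$ and remove the mollification. For every unit vector $\tau$ we get
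\begin{equation}
\int_{D_R}|\eta(x+4L\tau)-\eta(x)|\,d^2x\le CLRh .\label{bv}
\end{equation}

Now let $|x_k-x|<L$ and $d=\eta_k-\eta(x)$. Choose $\tau\in\{\pm1,\pm i\}$ with $d\cdot\tau\ge|d|/\sqrt2$, and put $y=x+4L\tau$. By monotonicity,
\[
(2\sqrt2-1)L|d|\le d\cdot(y-x_k)\le(\eta(y)-\eta(x))\cdot(y-x_k)\le5L\,|\eta(y)-\eta(x)| .
\]
The diameter in the lemma is thus at most $6\sum_\tau|\eta(x+4L\tau)-\eta(x)|$, and (\ref{bv}) completes the proof.\hfill$\Box$

\section{Proof of Corollary \ref{cor}}\label{AB}

Let $\|\cdot\|$ be the Hilbert--Schmidt norm. The density of $Y_N+\sqrt t\,G_N$ is proportional to $\E\,e^{-N\|M-Y_N\|^2/t}$, and $\|M\|^2=\sum|\lambda_k|^2$ for normal $M$. The conditioned law is therefore of the form (\ref{P}), with $V(z)=|z|^2/t$ and $A=Y_N/t$, the law of $Y_N$ being reweighted.

The measure $dM$ is homogeneous of degree $N^2+N$. Differentiating with respect to a dilation gives
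\[
\E\big[\|M\|^2-\re\Tr Y_N^*M\ \big|\ Y_N\big]=t(N+1)/2 .
\]
Hence $\E\int|z|^2d\mu_N\le C_0+2t$, and no mass is lost in the limit.

It suffices to prove the last assertion along subsequences on which $\mu_N$ converges in law. Let $F$ be continuous on the closed unit disc, with $|F|\le1$ and $\int F\,d\sigma=0$. For a configuration $\xi$, let $\zeta(x,\xi)$ be the spacing ratio at its point $x$, and put
\[
\Psi_L(\xi)=\frac1{\pi L^2}\sum_{x\in\xi\cap D_L}F(\zeta(x,\xi)).
\]
This functional is almost surely continuous under every Ginibre process, including the empty one, and it is bounded by $\xi(D_L)/\pi L^2$.

Take $Q=\overline{D_{R+1}}$. For large $N$, the integral $\int_Q\Psi_L(\xi_{N,r})\,d^2r$ differs from $N^{-1}\sum_kF(\zeta_k)$ by at most $\mu_N(\C\setminus D_R)$. By Theorem \ref{main} and Lemma \ref{apriori}(i),
\[
\limsup_{N\to\infty}\E\Big|\frac1N\sum_kF(\zeta_k)\Big|\le\frac{C_0+2t}{R^2}+\E\int_Q\mathbf E_{\rho(r)}|\Psi_L|\,d^2r,
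\]
where $\mathbf E_\rho$ is expectation for the Ginibre process of intensity $\rho$. That process is stationary, and it is mixing because its kernel decays. By the ergodic theorem, $\mathbf E_\rho|\Psi_L|\to\rho\,|\int F\,d\sigma|=0$ as $L\to\infty$. Since $\mathbf E_\rho|\Psi_L|\le\rho$, dominated convergence applies. Letting $L\to\infty$ and then $R\to\infty$ finishes the proof.\hfill$\Box$

\end{document}
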